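# Sequential CVaR-like Approximations to Value-at-Risk Constrained Programs: Where They Stop and How to Reach Stationarity

Claude

*Autonomous unpublished manuscript*

We study the sequential convex approximation procedure of Hong, Hu, and Zhang (2014) for programs with a value-at-risk (VaR) constraint. They left open whether it reaches a stationary point. We show that it need not, even on convex problems, and we identify what holds instead. We assume exactly solved subproblems, together with second-order smoothness and nondegeneracy where the constraint binds. Then either the objective values approach the optimum of the problem without the VaR constraint, or the iterates converge to a point satisfying a relaxed first-order condition with the sharp constant one. Retaining a fraction θ of the slack in each subproblem lowers this constant to $\sqrt{1-\theta}$. Letting θ tend slowly to one makes every cluster point stationary or globally optimal. For a linear constraint with normal coefficients and risk factor κ > 0, we obtain a global guarantee with the factor $\sqrt{\kappa^2+1-\theta}$, which is best possible over strictly feasible starting points.

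*Keywords:* value-at-risk; conditional value-at-risk; CVaR-like approximation; stationarity

## 1. Introduction

Limits on value-at-risk (VaR) are a common way to control risk in finance and engineering. For $\alpha\in(0,1)$, the VaR of a random loss $\eta$ is $\mathrm{VaR}_{1-\alpha}(\eta)=\inf\{v:\Pr\{\eta\le v\}\ge1-\alpha\}$. Imposing such a limit leads to the model

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\qquad\text{subject to}\quad \mathrm{VaR}_{1-\alpha}(c(x,\xi))\le0. \tag{1}$$

Here $X\subset\mathbb R^d$ is convex and compact, $h$ is convex and continuously differentiable, $\xi$ is a random vector, and $c(\cdot,\xi)$ is convex on $\mathbb R^d$. The constraint is equivalent to the chance constraint $p(x):=\Pr\{c(x,\xi)>0\}\le\alpha$.

Problem (1) is generally nonconvex. Replacing VaR by conditional value-at-risk (CVaR) gives a convex but conservative problem (Rockafellar and Uryasev 2002, Nemirovski and Shapiro 2006). Hong et al. (2014) reduced this conservatism with Algorithm CVaR-SCA, which solves a sequence of convex "CVaR-like" problems. Their Theorem 2 shows that the iterates are strictly feasible and that the objective values decrease. It also shows that the algorithm either stops at a global solution or has all its cluster points on $\{p=\alpha\}$. Their Remark 3 asks whether, and under what conditions, the algorithm converges to a stationary point.

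Stationarity results exist for other schemes. Hong et al. (2011) find Karush–Kuhn–Tucker (KKT) points of a difference-of-convex (DC) approximation and then let the approximation parameter vanish. Peña-Ordieres et al. (2020) work with a smoothed sample quantile. Cui et al. (2022) treat a broader class of constraints by a penalty method with growing samples and a diminishing approximation parameter. For finitely many scenarios, Wang et al. (2023) and Li et al. (2026) give DC algorithms, and Chen and Jiang (2026) tighten CVaR by rescaling the scenarios.

The closest recent work is Wang et al. (2026). They apply the same kind of linearization to Wasserstein distributionally robust chance constraints and prove convergence to critical points, with an iteration bound. They assume a positive Wasserstein radius, whereas Algorithm CVaR-SCA corresponds to radius zero. In that case the gradient of the DC constraint vanishes on the whole boundary $\{p=\alpha\}$, so the usual constraint qualification fails. To our knowledge, the question of Hong et al. (2014) has remained open.

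Our contributions are as follows. The first three use the smoothness and nondegeneracy assumptions of §2 and set aside the case in which the iterates already approach $\min_Xh$.

1. We prove that the whole sequence generated by Algorithm CVaR-SCA converges, and that its limit satisfies a relaxed first-order condition with constant one.
2. We prove a converse at regular points in the interior of $X$. Up to a borderline case, the condition describes exactly the limits attainable from strictly feasible starting points. We also compute the rate of convergence to them.
3. We show that changing only the right-hand side of each subproblem lowers the constant to any value in $[0,1]$. The value zero gives stationarity.
4. For linear constraints with normal coefficients, we derive a sharp global guarantee. We also show that the original algorithm, started at the CVaR solution, misses the optimum on a large family of convex instances, and that its loss can be arbitrarily large.

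The modification in item 3 borrows the fraction-to-the-boundary idea of interior point methods (Nocedal and Wright 2006). Convergence of a feasible method to a nonstationary point is a classical phenomenon known as jamming (Wolfe 1972). What is new here is its precise description for the CVaR-like approximation.

In §2 we describe the approximation near the boundary. In §3 we state the main results, and in §4 we apply them to the normal model. Section 5 concludes, and the appendix contains the proofs.

## 2. Geometry of the CVaR-like Approximation

We begin with the basic assumption.

**Assumption 1.** $E|c(x,\xi)|<\infty$ for all $x$ in an open convex set $U\supset X$. For every $x\in X$, $\Pr\{c(x,\xi)=0\}=0$ and $c(\cdot,\xi)$ is almost surely differentiable at $x$.

This is the setting of Hong et al. (2014), with integrability required on a neighborhood of $X$.

### 2.1. The Gap Function

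Let $\Gamma(x,t)=E[[c(x,\xi)+t]^+]$ and $G(x)=\Gamma(x,0)$. We call $s(x)=-\mathrm{VaR}_{1-\alpha}(c(x,\xi))$ the slack of $x$. Rockafellar and Uryasev (2002) showed that

$$F(x):=\alpha\,\mathrm{CVaR}_{1-\alpha}(c(x,\xi))=\min_t\{\Gamma(x,t)-\alpha t\}, \tag{2}$$

and that $t=s(x)$ attains the minimum. The functions $\Gamma$, $G$, and $F$ are finite and convex for $x\in U$.

For $y\in X$, the integrand of $\Gamma$ is almost surely differentiable at $(y,0)$. By monotone convergence of difference quotients, so is $\Gamma$, and $\Gamma_t(y,0)=p(y)$. The gradient of a convex function is continuous on the set where it exists (Rockafellar 1970, Theorem 25.5). Hence $p$ and $\nabla G$ are continuous on $X$. With $L(x,y)=G(y)+\nabla G(y)^T(x-y)$, convexity gives

$$\Gamma(x,t)\ge L(x,y)+p(y)\,t,\qquad x\in U,\ y\in X,\ t\in\mathbb R. \tag{3}$$

Define the gap function and the boundary by

$$D=G-F\ge0,\qquad \mathcal B=\{x\in X:p(x)=\alpha\}.$$

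The function minimized in (2) has derivative $p(x)-\alpha$ at $t=0$. Thus the zeros of $D$ in $X$ are exactly the points of the compact set $\mathcal B$. We call $x\in X$ *strictly feasible* if $p(x)<\alpha$. Such a point has $s(x)>0$ and $D(x)>0$.

The CVaR-like approximation at $y$ is the convex constraint $L(x,y)-F(x)\ge0$. Its left-hand side equals $D(y)$ at $x=y$.

### 2.2. Behavior near the Boundary

To discuss stationarity we need derivatives of VaR.

**Assumption 2.** $\Gamma$ is twice continuously differentiable on a neighborhood of $\mathcal B\times\{0\}$, and $\Gamma_{tt}(x,0)>0$ for $x\in\mathcal B$.

**Assumption 3.** $\nabla^2G(x)$ is positive definite for $x\in\mathcal B$.

The number $\Gamma_{tt}(x,0)$ is the density of the loss at zero. Both assumptions hold for the normal model of §4. Some of our results do not need Assumption 3.

At a point $\bar x\in\mathcal B$ we write

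$$f=\Gamma_{tt}(\bar x,0),\qquad a=\nabla_x\Gamma_t(\bar x,0)/f,\qquad H=\nabla^2G(\bar x)/f,\qquad S=H-aa^T.$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. Near $\mathcal B$, $s$ is continuously differentiable, $F$ is twice continuously differentiable, and $\nabla\Gamma(x,s(x))=(\nabla F(x),\alpha)$. At $\bar x\in\mathcal B$ we have $s=0$, $\nabla s=-a$, and $\nabla^2F=fS$. As $x\to\bar x$ in $X$,*

$$\alpha-p(x)=fs(x)(1+o(1)),\qquad D(x)=\tfrac12fs(x)^2(1+o(1)),\qquad \nabla D(x)=-fs(x)(a+o(1)). \tag{4}$$

Thus $a$ is the gradient of VaR, and $S$ is positive semidefinite. For $\gamma\ge0$, we call $\bar x\in\mathcal B$ **γ-stationary** if

$$a^Tz+\gamma\sqrt{z^TSz}\ge0\quad\text{whenever }\bar x+z\in X\text{ and }h(\bar x+z)<h(\bar x). \tag{5}$$

We call $\bar x$ *stationary* if it is 0-stationary. This is the Fritz John condition for problem (1). It implies the KKT condition if $a^T(y-\bar x)<0$ for some $y\in X$. Indeed, $\bar x$ then minimizes $h$ over $\{y\in X:a^T(y-\bar x)\le0\}$, and this convex problem satisfies Slater's condition.

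Under Assumption 3 there is a stronger form of (5). Let $\|z\|_H=\sqrt{z^THz}$, and let $\Pi$ be the $H$-orthogonal projection onto $\{z:a^Tz=0\}$. When $a\ne0$, put $n=H^{-1}a/(a^TH^{-1}a)$ and $\nu=n^TSn\ge0$. Then

$$z=(a^Tz)n+\Pi z,\qquad Hn=(1+\nu)a,\qquad z^TSz=\|\Pi z\|_H^2+\nu(a^Tz)^2. \tag{6}$$

We call $\bar x$ **strongly γ-stationary** if

$$a^Tz+\gamma\|\Pi z\|_H\ge0\quad\text{whenever }\bar x+z\in X\text{ and }h(\bar x+z)<h(\bar x). \tag{7}$$

Condition (7) implies (5). The two coincide if $\nu=0$ or $\gamma=0$.

**Remark 1.** Suppose the loss is affine in $x$ and its distribution is sufficiently regular. Then $a^Tz$ and $z^TSz$ are the mean and variance of $c(\bar x+z,\xi)$ given $c(\bar x,\xi)=0$ (Gouriéroux et al. 2000, Rau-Bredow 2004). Condition (5) says that no better decision has a conditional mean loss more than γ conditional standard deviations below zero. The proofs do not use this interpretation.

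## 3. Limits of the Remedy Procedure

### 3.1. A Damped Procedure

We call a sequence $\{\theta_k\}\subset[0,1)$ *admissible* if

$$\theta_k\to\theta\in[0,1]\qquad\text{and}\qquad\sum_k(1-\theta_k)=\infty.$$

Examples are any constant $\theta<1$, and $\theta_k=1-(k+1)^{-1/2}$, for which $\theta=1$.

**Algorithm (Damped CVaR-SCA)**

*Step 0.* Choose a strictly feasible $x_0$, for instance the solution of the CVaR approximation. Set $k=0$.

*Step 1.* Let $x_{k+1}$ be an optimal solution of

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\qquad\text{subject to}\quad \mathrm{CVaR}_{1-\alpha}(c(x,\xi))-\alpha^{-1}L(x,x_k)\le-\alpha^{-1}\theta_kD(x_k). \tag{8}$$

*Step 2.* Increase $k$ by one and return to Step 1.

With $\theta_k\equiv0$ and the CVaR starting point, this is Algorithm CVaR-SCA. The right-hand side of (8) is a constant, so the subproblem has the same form for every $\theta_k$. We call $\{x_k\}$ a *run*, and we write $h_X=\min_Xh$ and $h_\infty=\lim_kh(x_k)$.

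**Proposition 1.** *Suppose that Assumption 1 holds and $\{\theta_k\}$ is admissible.*

1. *Every $x_k$ is strictly feasible.*
2. *We have $h(x_{k+1})\le h(x_k)$, with equality only if $h(x_k)=h_X$.*
3. *If $h_\infty=h_X$, every cluster point is a global solution of problem (1). Otherwise every cluster point lies in $\mathcal B$.*

For $\theta_k\equiv0$ this is essentially Theorem 2 of Hong et al. (2014). It remains to describe the limits when $h_\infty>h_X$.

### 3.2. Convergence and Stationarity

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $\{\theta_k\}$ is admissible with limit θ, and $h_\infty>h_X$.*

1. *At least one cluster point of the run is $\sqrt{1-\theta}$-stationary.*
2. *If Assumption 3 holds, every cluster point is strongly $\sqrt{1-\theta}$-stationary.*
3. *If Assumption 3 holds and $\theta<1$, then $\sum_ks(x_k)<\infty$ and $\sum_k\|x_{k+1}-x_k\|<\infty$. In particular, the run converges.*

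Under Assumptions 1–3, the original algorithm therefore converges to a strongly 1-stationary point whenever $h_\infty>h_X$. The constant does not depend on α, the dimension, or the distribution. This also gives a sufficient condition of the kind Hong et al. (2014) asked for: the limit is stationary if $d=1$, or if $S=0$ there. When $\theta=1$, no such condition is needed.

Part 1 alone yields a global bound for convex problems. Let $h^*$ be the optimal value of problem (1). Let $\bar\sigma$ be the maximum of $\sqrt{(y-\bar x)^TS(y-\bar x)}$ over $\bar x\in\mathcal B$ and $y\in X$, with $\bar\sigma=0$ if $\mathcal B$ is empty.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $\{\theta_k\}$ is admissible with limit θ, and the VaR function is convex on $X$. Then*

$$h_\infty-h^*\le\sqrt{1-\theta}\ \frac{\bar\sigma}{s(x_0)}\,\big(h(x_0)-h^*\big).$$

*In particular, if $\theta=1$, every cluster point is a global solution.*

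### 3.3. Attainable Limits

The next theorem shows that the relaxation in Theorem 1 is unavoidable.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\theta_k\equiv\theta<1$. Let $\bar x\in\mathcal B$ be an interior point of $X$ with $a\ne0$ and $\nabla h(\bar x)\ne0$. Let $r$ be the smallest γ for which (7) holds, with $r=\infty$ if there is none.*

1. *If $r>\sqrt{1-\theta}$, then $\bar x$ is not a cluster point of any run.*
2. *If $r<\sqrt{1-\theta}$, then some run converges to $\bar x$. Moreover, for each $\varepsilon>0$, every run started close enough to $\bar x$ converges to a point within ε of $\bar x$.*
3. *If $r<\sqrt{1-\theta}$, every run converging to $\bar x$ satisfies $s(x_{k+1})/s(x_k)\to1-\tau$, where τ is the positive root of*

$$\nu\tau^2+2\tau+r^2(1+\nu\tau)^2=1-\theta. \tag{9}$$

When $\nu=0$, the limiting ratio is $(1+\theta+r^2)/2$. This explains the jamming. Each step has length of the order of the slack. If $r^2<1-\theta$, the slack decays geometrically, so the remaining steps cannot carry the iterates far along the boundary.

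## 4. Conservatism of the Remedy Procedure: The Normal Model

Let $\alpha<1/2$ and

$$c(x,\xi)=\xi^Tx-1,\qquad \xi\sim N(\mu,I). \tag{10}$$

Any loss $\xi^Tx-w$ with $w>0$ and nondegenerate normal $\xi$ reduces to (10) by scaling and a linear change of variables. The algorithm is invariant under both.

Let φ and Φ be the standard normal density and distribution function. Put $\kappa=\Phi^{-1}(1-\alpha)$ and $\kappa_C=\phi(\kappa)/\alpha$. The VaR and CVaR constraints have the form $\mu^Tx+\beta\|x\|\le1$, with risk factors $\beta=\kappa$ and $\beta=\kappa_C$, respectively.

### 4.1. A Global Guarantee

**Theorem 3.** *Model (10) satisfies Assumptions 1–3. For every admissible $\{\theta_k\}$ with limit θ, every run satisfies*

$$h_\infty\le h(y)\quad\text{for all }y\in X\text{ with }\mu^Ty+\sqrt{\kappa^2+1-\theta}\,\|y\|<1.$$

*If $d\ge2$ and $\theta_k\equiv\theta<1$, then for any smaller risk factor the statement fails for some instance and some strictly feasible $x_0$.*

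**Table 1.** Risk factors

| | α = 0.10 | α = 0.05 | α = 0.01 |
|---|---|---|---|
| CVaR approximation | 1.755 | 2.063 | 2.665 |
| Guarantee for θ = 0 | 1.626 | 1.925 | 2.532 |
| Guarantee for θ = 0.9 | 1.320 | 1.675 | 2.348 |
| VaR, and guarantee for θ = 1 | 1.282 | 1.645 | 2.326 |

As $\alpha\to0$, we have $\kappa_C-\kappa\sim1/\kappa$ and $\sqrt{\kappa^2+1}-\kappa\sim1/(2\kappa)$. Asymptotically, the original algorithm thus removes at least half of the excess in the CVaR risk factor.

### 4.2. Starting from the CVaR Solution

The sharpness statements above allow any strictly feasible starting point. Jamming also occurs from the starting point prescribed by Hong et al. (2014).

**Theorem 4.** *Consider model (10) with $h(x)=-q^Tx$ and $\|q\|=1$. Let $\theta_k\equiv0$, and let $x_0$ solve the CVaR approximation.*

1. *Suppose that $\|\mu\|<\kappa$ and that the interior of $X$ contains $\{x:\mu^Tx+\kappa\|x\|\le1\}$. Then the run converges. Its limit is optimal if μ is a scalar multiple of $q$. Otherwise the limit is neither stationary nor optimal.*
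2. *Let $d=2$, $q=(1,0)^T$, $\mu=(0,-\kappa)^T$, and $X=[-R,R]^2$. For all large $R$, the run does not depend on $R$, whereas $h^*\le-\sqrt{2R/\kappa}$. Hence $h_\infty-h^*\to\infty$ as $R\to\infty$.*

All these instances are convex. By Corollary 1, the damped procedure with $\theta=1$ approaches the optimal value on each of them.

**Remark 2.** In the portfolio experiments of Hong et al. (2014), the objective is the mean of the loss up to a constant, so μ is a multiple of $q$. This is the exceptional case in part 1, which may help explain the good results reported there. Their problems also have simplex constraints, so part 1 does not apply to them directly.

## 5. Conclusion

We have shown that the sequential CVaR-like approximation can stop short of stationarity. Under second-order smoothness and nondegeneracy, its limits satisfy a relaxed first-order condition with a sharp constant. A slowly increasing damping parameter removes the relaxation while keeping the iterates feasible and the subproblems CVaR-like.

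Like the convergence theorem of Hong et al. (2014), our results concern exactly solved subproblems and do not account for sampling error. We have not obtained a convergence rate for $\theta=1$. The best risk factor for runs started at the CVaR solution also remains to be determined.

## Appendix. Proofs

Throughout, we write

$$s_k=s(x_k),\qquad D_k=D(x_k),\qquad \delta_k=\alpha-p(x_k),\qquad \Psi_k(x)=L(x,x_k)-F(x).$$

The function $\Psi_k$ is concave, $\Psi_k(x_k)=D_k$, and the constraint in (8) is $\Psi_k(x)\ge\theta_kD_k$. Let $\hat x$ minimize $h$ over $X$. The letter $C$ denotes constants independent of $k$.

### A.1. Proof of Lemma 1

At $\bar x\in\mathcal B$ we have $\Gamma_t(\bar x,0)=\alpha$ and $\Gamma_{tt}(\bar x,0)>0$. By the implicit function theorem, $\Gamma_t(x,t)=\alpha$ has a continuously differentiable solution $t(x)$ near $\bar x$, with $t(\bar x)=0$ and $\nabla t(\bar x)=-a$. By convexity and $\Gamma_{tt}>0$, it is the only minimizer in (2), so $t(x)=s(x)$.

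Differentiating $F(x)=\Gamma(x,s(x))-\alpha s(x)$ gives $\nabla F(x)=\nabla_x\Gamma(x,s(x))$. Differentiating again gives $\nabla^2F(\bar x)=fH-faa^T$. Finally, (4) follows from Taylor's formula in $t$ and the identities

$$\begin{aligned}\alpha-p(x)&=\Gamma_t(x,s)-\Gamma_t(x,0),\\ D(x)&=\Gamma(x,0)-\Gamma(x,s)+s\,\Gamma_t(x,s),\\ \nabla D(x)&=\nabla_x\Gamma(x,0)-\nabla_x\Gamma(x,s),\end{aligned}$$

where $s=s(x)$. ∎

### A.2. Proof of Proposition 1

*Part 1.* Suppose that $\delta_k>0$. Problem (8) has a solution, because its feasible set is compact and contains $x_k$. We show that $\Psi_k(x)<0$ if $x\in X$ and $p(x)\ge\alpha$, as in Proposition 3 of Hong et al. (2014).

If $p(x)>\alpha$, then $s(x)<0$, and (3) with $t=s(x)$ gives $\Psi_k(x)\le\delta_ks(x)<0$. If $p(x)=\alpha$, then $F(x)=\Gamma(x,0)$, and (3) gives

$$\Psi_k(x)\le\Gamma(x,t)-\Gamma(x,0)-p(x_k)t=\delta_kt+o(t).$$

The right-hand side is negative for small $t<0$. Hence $\delta_{k+1}>0$.

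*Part 2.* By continuity there is $M>0$ with $|\Psi_k|\le M$ on $X$ for all $k$. Let $\lambda=(1-\theta_k)D_k/(2M)\in(0,1/2]$. Concavity gives $\Psi_k(x_k+\lambda(\hat x-x_k))\ge D_k-2\lambda M=\theta_kD_k$. Therefore

$$h(x_k)-h(x_{k+1})\ge\frac{(1-\theta_k)D_k}{2M}\,\big(h(x_k)-h_X\big). \tag{11}$$

*Part 3.* Cluster points are feasible because $p$ is continuous. This settles the case $h_\infty=h_X$.

Let $h_\infty>h_X$. Then (11) gives $\sum_k(1-\theta_k)D_k<\infty$. The constraint in (8) is active at $x_{k+1}$, since otherwise a short move toward $\hat x$ would lower $h$. Thus

$$D_{k+1}=\theta_kD_k+B_k,\qquad B_k:=G(x_{k+1})-L(x_{k+1},x_k)\ge0. \tag{12}$$

The sequence $D_k+\sum_{j<k}(1-\theta_j)D_j$ is therefore nondecreasing and bounded, so $D_k$ converges. Its limit is zero because $\sum_k(1-\theta_k)=\infty$. Hence every cluster point lies in $\mathcal B$. ∎

### A.3. Proof of Theorem 1

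By Proposition 1, the distance from $x_k$ to $\mathcal B$ tends to zero. Lemma 1 thus applies for large $k$, and $s_k$, $D_k$, and $\delta_k$ are positive and tend to zero. By (4) and compactness, for large $k$,

$$C^{-1}s_k^2\le D_k\le Cs_k^2,\qquad\|\nabla D(x_k)\|\le Cs_k. \tag{13}$$

If $y\in X$ and $h(y)<h_\infty$, any move from $x_{k+1}$ toward $y$ lowers $h$ and must violate the constraint in (8). Hence, for large $k$,

$$\big(\nabla G(x_k)-\nabla F(x_{k+1})\big)^T(y-x_{k+1})\le0. \tag{14}$$

*Part 1.* Let $\omega=\theta/(2-\theta)\in[0,1]$ and $W_k=D_k^{\omega}\delta_k^{1-\omega}$. Since $W_k>0$ and $W_k\to0$, we have $W_{k+1}\le W_k$ for infinitely many $k$. Restrict $k$ to a subsequence of these indices along which $x_{k+1}\to\bar x$. We show that $\bar x$ satisfies (5) with $\gamma=\sqrt{1-\theta}$.

Fix $y\in X$ with $h(y)<h(\bar x)=h_\infty$, and fix $\lambda\ge0$. Write $z=y-\bar x$, $z_k=y-x_{k+1}$, and $s=s_{k+1}$. Using (3), then (14) and $\Psi_k(x_{k+1})=\theta_kD_k$, we obtain

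$$\begin{aligned}\Gamma\big(x_{k+1}-\lambda sz_k,\,-(1-\theta)s\big)&\ge L(x_{k+1},x_k)-\lambda s\nabla G(x_k)^Tz_k-(\alpha-\delta_k)(1-\theta)s\\&\ge F(x_{k+1})+\theta_kD_k-\lambda s\nabla F(x_{k+1})^Tz_k-(\alpha-\delta_k)(1-\theta)s\\&=\Big[\Gamma(x_{k+1},s)-\lambda s\nabla F(x_{k+1})^Tz_k-\alpha(2-\theta)s\Big]+\theta_kD_k+(1-\theta)\delta_ks.\end{aligned}$$

By Lemma 1, the bracket is the first-order expansion of the left-hand side about $(x_{k+1},s)$. The Hessian of Γ at $(\bar x,0)$ has the quadratic form $(e,t)\mapsto f[(t+a^Te)^2+e^TSe]$. Taylor's formula therefore gives

$$\theta_kD_k+(1-\theta)\delta_ks\le\tfrac12fs^2\Big[(2-\theta+\lambda a^Tz)^2+\lambda^2z^TSz+o(1)\Big].$$

Divide by $\frac12fs^2$. By (4) and $\theta_k\to\theta$, the left-hand side becomes at least $1-o(1)$ times

$$\theta\frac{D_k}{D_{k+1}}+2(1-\theta)\frac{\delta_k}{\delta_{k+1}}\ \ge\ (2-\theta)\frac{W_k}{W_{k+1}}\ \ge\ 2-\theta.$$

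The first inequality here is the weighted arithmetic–geometric mean inequality. With $A=a^Tz$ and $V=z^TSz$, we conclude that

$$2-\theta\le(2-\theta+\lambda A)^2+\lambda^2V\qquad\text{for all }\lambda\ge0.$$

If $A\ge0$, the inequality in (5) holds. If $A<0$, take $\lambda=-(2-\theta)A/(A^2+V)$. This gives $A^2+V\le(2-\theta)V$, that is, $|A|\le\sqrt{(1-\theta)V}$, as required.

*Part 2.* By Assumption 3 and compactness, there are $m,\varepsilon_0>0$ such that $\nabla^2G\succeq mI$ within distance $2\varepsilon_0$ of $\mathcal B$. Since $G$ is convex, $B_k\ge\frac m2\min\{\|x_{k+1}-x_k\|,\varepsilon_0\}^2$ for large $k$. By (12) and (13), $B_k\le Cs_{k+1}^2\to0$. Hence, for large $k$,

$$\|x_{k+1}-x_k\|\le Cs_{k+1}. \tag{15}$$

Suppose a cluster point $\bar x$ violates (7) with $\gamma=\sqrt{1-\theta}$ for some $z=y-\bar x$. Then $a^Tz<0$, so $a\ne0$. We claim that there are $\rho\in(0,1)$, $\varepsilon>0$, and $K$ such that

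$$k\ge K\ \text{ and }\ \|x_{k+1}-\bar x\|\le\varepsilon\quad\Longrightarrow\quad s_k\le\rho s_{k+1}. \tag{16}$$

Otherwise there is a subsequence with $x_{k+1}\to\bar x$ and $\liminf s_k/s_{k+1}\ge1$. By (15), $x_k\to\bar x$ along it, and we may assume that $(x_{k+1}-x_k)/s_{k+1}\to e$. Since $\nabla s(\bar x)=-a$, we get $s_k/s_{k+1}\to1+a^Te$, so $a^Te\ge0$.

Dividing (12) by $\frac12fs_{k+1}^2$ and taking limits gives $1=\theta(1+a^Te)^2+\|e\|_H^2$. Thus $\|e\|_H\le\sqrt{1-\theta}$. Also, by (4),

$$\nabla G(x_k)-\nabla F(x_{k+1})=\nabla G(x_k)-\nabla G(x_{k+1})+\nabla D(x_{k+1})=-fs_{k+1}\big(He+a+o(1)\big).$$

Now (14), (6), and the signs $a^Te\ge0>a^Tz$ yield

$$0\le(a+He)^Tz=\big(1+(1+\nu)a^Te\big)a^Tz+(\Pi e)^TH\Pi z\le a^Tz+\sqrt{1-\theta}\,\|\Pi z\|_H<0.$$

This contradiction proves (16).

Enlarge $K$ so that (15) holds for $k\ge K$. Choose $N>K$ with $\|x_N-\bar x\|\le\varepsilon/2$, $Cs_N/(1-\rho)\le\varepsilon/2$, and $s_N<s_K$. Backward induction using (15) and (16) shows that, for $k=N,N-1,\dots,K$,

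$$s_k\le\rho^{N-k}s_N\qquad\text{and}\qquad\|x_k-x_N\|\le C\sum_{j=k+1}^Ns_j\le\varepsilon/2.$$

Thus $s_K\le s_N$, a contradiction.

*Part 3.* The Hessian of $F$ is bounded near $\mathcal B$, and $\nabla\Psi_k(x_k)=\nabla D(x_k)$. By (13), for large $k$ and small $\lambda\ge0$,

$$\Psi_k(x_k+\lambda(\hat x-x_k))\ge D_k-C(s_k\lambda+\lambda^2).$$

Since $\theta<1$, $(1-\theta_k)D_k$ is eventually at least a fixed positive multiple of $s_k^2$. For a small fixed $\epsilon>0$ and all large $k$, the choice $\lambda=\epsilon s_k$ is therefore feasible in (8). Hence

$$h(x_k)-h(x_{k+1})\ge\epsilon s_k(h_\infty-h_X).$$

Summing gives $\sum_ks_k<\infty$, and (15) completes the proof. ∎

### A.4. Proof of Corollary 1

Let $\lambda_0=\sqrt{1-\theta}\,\bar\sigma/s(x_0)$. The bound is immediate if $h_\infty=h_X$ or $\lambda_0\ge1$. Otherwise take $\bar x$ from part 1 of Theorem 1, let $x^*$ solve problem (1), and put $y=(1-\lambda)x^*+\lambda x_0$ with $\lambda_0<\lambda\le1$. Convexity of $-s$ gives

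$$a^T(y-\bar x)\le-s(y)\le-\lambda s(x_0)<-\sqrt{1-\theta}\,\bar\sigma.$$

By (5), $h_\infty\le h(y)\le h^*+\lambda(h(x_0)-h^*)$. Let $\lambda\downarrow\lambda_0$. ∎

### A.5. Proof of Theorem 2

Let $g=\nabla h(\bar x)$. Since $g\ne0$ and $\bar x$ is interior, $h(\bar x)>h_X$. Part 1 thus follows from Theorem 1. Assume now that $r<\sqrt{1-\theta}$.

*Step 1: A formula for $r$.* Up to positive scaling, the directions in (7) are those with $g^Tz<0$. Put $\bar e=\Pi H^{-1}g$, so that $g=(g^Tn)a+H\bar e$.

If $g^Tn>0$, the direction $z=-n$ shows that $r=\infty$. If $g^Tn=0$, then $\bar e\ne0$, and the directions $z=-Mn-\bar e$ with $M\to\infty$ show the same. Hence $g^Tn<0$. The condition $g^Tz<0$ then reads $-a^Tz<-\bar e^TH\Pi z/|g^Tn|$. The Cauchy–Schwarz inequality and its equality case give

$$r=\|\Pi H^{-1}g\|_H/|g^Tn|. \tag{17}$$

Rescale $h$ so that $g^Tn=-1$. Then $g=-a+H\bar e$ and $r=\|\bar e\|_H$. By (6), $w^TSw=0$ forces $w$ to be a multiple of $n$. Therefore

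$$w^TSw=0\ \text{ and }\ g^Tw=0\quad\Longrightarrow\quad w=0. \tag{18}$$

*Step 2: The limiting subproblem.* Consider the convex problem

$$\underset{e\in\mathbb R^d}{\text{minimize}}\ \ g^Te\qquad\text{subject to}\quad e^TSe+2a^Te\le1-\theta. \tag{19}$$

Since $r^2<1-\theta$, equation (9) has a unique positive root, and $\tau\le1/2$. Put $e^*=\tau n-(1+\nu\tau)\bar e$. By (6) and (9), the constraint is active at $e^*$. Since $Sn=\nu a$ and $S\bar e=H\bar e$, we have $Se^*+a=-(1+\nu\tau)g$. Thus $e^*$ satisfies the KKT condition with a positive multiplier and solves (19).

Any other solution $e^*+w$ has $g^Tw=0$, and feasibility then gives $w^TSw\le0$. By (18), $e^*$ is the only solution.

*Step 3: One iteration near $\bar x$.* Let $y_j\to\bar x$ be strictly feasible, and let $y_j^+$ solve (8) with $y_j$ in place of $x_k$. We show that

$$e_j:=(y_j^+-y_j)/s(y_j)\to e^*. \tag{20}$$

Substitute $x=y_j+s(y_j)e$. By Lemma 1, uniformly for bounded $e$,

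$$\frac{h(x)-h(y_j)}{s(y_j)}\to g^Te,\qquad\frac{L(x,y_j)-F(x)}{D(y_j)}\to1-2a^Te-e^TSe.$$

The restriction $x\in X$ eventually holds on any bounded set of $e$. For $\lambda\in[0,1)$, the point $\lambda e^*$ satisfies the constraint of (19) strictly. We can thus choose $\lambda_j\to1$ so that $\lambda_je^*$ is feasible for the $j$th rescaled problem for all large $j$.

Suppose that $\|e_j-e^*\|\ge\varepsilon>0$ along a subsequence. For large $j$, the segment from $\lambda_je^*$ to $e_j$ contains a point at distance ε from $e^*$. By convexity, this point is feasible and no worse than $\lambda_je^*$. A cluster point of these points is a second solution of (19), which is impossible.

This proves (20). Consequently $s(y_j^+)/s(y_j)\to1-a^Te^*=1-\tau$, which is part 3.

*Step 4: Local convergence.* By Step 3, there are a ball $\mathcal V\subset X$ centered at $\bar x$ and a constant $\rho\in(0,1)$ such that

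$$s(y^+)\le\rho s(y),\qquad\|y^+-y\|\le Cs(y)$$

for every strictly feasible $y\in\mathcal V$ and every next iterate $y^+$. Put $C'=C/(1-\rho)$. If $\|x_0-\bar x\|+C's(x_0)$ is less than the radius of $\mathcal V$, induction shows that the run stays in $\mathcal V$. It then converges, uniformly in such $x_0$, to a point $\Lambda(x_0)$ with

$$s(\Lambda(x_0))=0,\qquad\|\Lambda(x_0)-x_0\|\le C's(x_0). \tag{21}$$

This proves the second assertion of part 2.

*Step 5: The point $\bar x$ is attained.* We first show that $y^+$ is unique for $y$ near $\bar x$. By Step 3, all solutions are near $\bar x$, where $h>h_X$, so the constraint is active at each of them. On a segment joining two solutions, $h$ would be constant and $F$ affine. If this happened for a sequence $y\to\bar x$, a limiting unit direction would contradict (18).

Shrink $\mathcal V$ so that uniqueness holds. The subproblem data are continuous in $y$, the set $X$ is compact, and $y$ is a Slater point of its own subproblem. Hence $y\mapsto y^+$ is continuous. By uniform convergence, so is Λ.

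Let $\zeta(x)$ be the Euclidean projection of $x-\bar x$ onto $\{z:a^Tz=0\}$. Since $\nabla s(\bar x)=-a$, the pair $(\zeta,s)$ is a coordinate system near $\bar x$. Fix a small $\sigma>0$. For $v$ with $a^Tv=0$ and $\|v\|\le C'\sigma$, let $y(v)$ be the point with coordinates $(v,\sigma)$. It is strictly feasible by (4).

By (21), the continuous map $v\mapsto v-\zeta(\Lambda(y(v)))$ sends this ball of vectors $v$ into itself. Brouwer's theorem gives a fixed point. For that $v$, both coordinates of $\Lambda(y(v))$ vanish, so $\Lambda(y(v))=\bar x$. ∎

### A.6. Proof of Theorem 3

Assumption 1 is immediate. For $x\ne0$,

$$\Gamma(x,t)=\|x\|\,\psi\!\left(\frac{\mu^Tx-1+t}{\|x\|}\right),\qquad\psi(v)=\phi(v)+v\Phi(v).$$

Also $F(x)=\alpha(\mu^Tx-1)+\phi(\kappa)\|x\|$ and $s(x)=1-\mu^Tx-\kappa\|x\|$.

Let $\bar x\in\mathcal B$. Then $\bar x\ne0$ and $f=\phi(\kappa)/\|\bar x\|>0$, so Assumption 2 holds. With $u=\bar x/\|\bar x\|$, Lemma 1 gives

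$$a=\mu+\kappa u,\qquad a^T\bar x=1,\qquad S=I-uu^T.$$

Since $a^Tu\ne0$, the matrix $H=S+aa^T$ is positive definite. This is Assumption 3.

The guarantee is trivial if $h_\infty=h_X$. Otherwise take $\bar x$ from Theorem 1, and let $y\in X$ have $h(y)<h_\infty$. By (5) and the Cauchy–Schwarz inequality,

$$0\le\mu^Ty-1+\kappa u^Ty+\sqrt{1-\theta}\,\|y-(u^Ty)u\|\le\mu^Ty-1+\sqrt{\kappa^2+1-\theta}\,\|y\|.$$

This proves the guarantee.

For sharpness it suffices to consider $\kappa<\beta<\sqrt{\kappa^2+1-\theta}$. Let $\mu=0$ and $h(x)=-q^Tx$ with $\|q\|=1$. Let $X$ be the ball of radius $2/\kappa$ about the origin. Choose a unit vector $u$ at an angle ϑ from $q$, where

$$\kappa/\sqrt{\kappa^2+1-\theta}<\cos\vartheta<\kappa/\beta.$$

At $\bar x=u/\kappa$ we have $n=\bar x$, and (17) gives $r=\kappa\tan\vartheta<\sqrt{1-\theta}$. By Theorem 2, some run converges to $\bar x$. It has $h_\infty=-\cos\vartheta/\kappa>-1/\beta$. For small $\varepsilon>0$, the point $y=(1-\varepsilon)q/\beta$ therefore violates the guarantee with factor β. ∎

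### A.7. Proof of Theorem 4

*An exact recursion.* We first drop the restriction $x\in X$ and assume only $\|\mu\|\le\kappa$. Write

$$u_k=\frac{x_k}{\|x_k\|},\qquad\kappa_k=\frac{1-\mu^Tx_k}{\|x_k\|},\qquad\phi_k=\phi(\kappa_k),\qquad\phi_*=\phi(\kappa).$$

Strict feasibility means $\kappa_k>\kappa$. Since $L(x,x_k)=p(x_k)(\mu^Tx-1)+\phi_ku_k^Tx$, the constraint in (8) is

$$\phi_*\|x\|-\phi_ku_k^Tx+\delta_k(\mu^Tx-1)\le0. \tag{22}$$

The CVaR approximation is the case $k=-1$, with $\kappa_{-1}=\infty$, $\phi_{-1}=0$, and $\delta_{-1}=\alpha$.

The number $m_k=(\phi_*-\phi_k)/\delta_k$ is the mean of a standard normal variable conditioned on $[\kappa,\kappa_k]$. Since φ decreases on this interval,

$$\kappa<m_k\le\min\{\kappa_C,(\kappa+\kappa_k)/2\},\qquad\delta_k\le\phi_*(\kappa_k-\kappa). \tag{23}$$

In particular $\|\phi_ku_k-\delta_k\mu\|\le\phi_k+\kappa\delta_k<\phi_*$. Thus (22) defines an ellipsoid with the origin in its interior. Inductively, $x_{k+1}$ exists, is unique, has $q^Tx_{k+1}>0$, and is strictly feasible by the argument in §A.2. If $X$ contains this sequence, the run on $X$ coincides with it.

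The gradient of (22) at $x_{k+1}$ is a multiple of $q$. Its inner product with $x_{k+1}$ is $\delta_k$, because the constraint is active. Hence

$$\phi_*u_{k+1}=\phi_ku_k+\delta_k(\lambda_{k+1}q-\mu),\qquad\lambda_{k+1}:=1/(q^Tx_{k+1}). \tag{24}$$

Let $\mu_\perp=\mu-(q^T\mu)q$ and $b=\|\mu_\perp\|$. If $b>0$, put $\eta_k=-u_k^T\mu_\perp/b$. By (24), $\eta_0=b/\kappa_C$ and $\phi_*\eta_{k+1}=\phi_k\eta_k+\delta_kb$. Since $\phi_*-\phi_k\ge\kappa\delta_k$, it follows that $\phi_*(b/\kappa-\eta_{k+1})\ge\phi_k(b/\kappa-\eta_k)$. Therefore

$$\frac b\kappa-\eta_k\ \ge\ \Big(\frac b\kappa-\frac b{\kappa_C}\Big)\exp\Big(-\frac12\sum_{j=0}^{k-1}(\kappa_j^2-\kappa^2)\Big). \tag{25}$$

*Part 1.* The feasible set is a compact subset of the interior of $X$, so $h_\infty>h_X$. By Theorem 1, the run converges to some $\bar x\in\mathcal B$, and $\sum_ks_k<\infty$. Since $s_k=(\kappa_k-\kappa)\|x_k\|$ and $\|x_k\|\ge q^Tx_0>0$, we get $\sum_k(\kappa_k-\kappa)<\infty$.

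If $b>0$, then (25) gives $\eta_\infty:=\lim_k\eta_k<b/\kappa$. At $\bar x$ we thus have $a^T\mu_\perp=b(b-\kappa\eta_\infty)>0$, so $a$ is not a multiple of $q$. Some direction $z$ then has $q^Tz>0$ and $a^Tz<0$. Hence $\bar x$ is neither stationary nor optimal.

If $b=0$, then (24) gives $u_k=q$ for all $k$. At $\bar x$, the vector $a=(q^T\mu+\kappa)q$ is a positive multiple of $q$. Thus $\bar x$ is a KKT point of a convex problem and is optimal.

*Part 2.* Here $b=\kappa$ and $q^T\mu=0$. We show that the sequence constructed above is bounded. The numbers $\lambda_k$ decrease to a limit $\lambda_\infty\ge0$.

The vector $\lambda_{k+1}q-\mu$ has squared norm $\kappa^2+\lambda_{k+1}^2$, and its inner product with $u_{k+1}$ is $\kappa_{k+1}$. Isolate $\phi_ku_k$ in (24), take squared norms, and use $\phi_k=\phi_*-\delta_km_k$. This gives

$$\kappa_{k+1}=m_k+\frac{\delta_k}{2\phi_*}\big(\kappa^2+\lambda_{k+1}^2-m_k^2\big).$$

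By (23), for $k\ge0$,

$$\kappa_{k+1}-\kappa\le\tfrac12(1+\lambda_{k+1}^2)(\kappa_k-\kappa).$$

Suppose that $\lambda_\infty=0$. Then $\kappa_k-\kappa$ is summable, and (25) bounds $1-\eta_k$ away from zero. Feasibility reads $\kappa\|x_k\|(1-\eta_k)\le1$, so $\|x_k\|$ is bounded. This contradicts $\|x_k\|\ge1/\lambda_k\to\infty$. Hence $\lambda_\infty>0$.

By (24), $q^Tu_0=\lambda_0/\kappa_C$, and $q^Tu_{k+1}$ is a convex combination of $q^Tu_k$ and $\lambda_{k+1}/m_k$. Thus $q^Tu_k\ge\lambda_\infty/\kappa_C$ for all $k$, and

$$\|x_k\|=\frac1{\lambda_k\,q^Tu_k}\le\frac{\kappa_C}{\lambda_\infty^2}.$$

For $R\ge\kappa_C/\lambda_\infty^2$, the run is therefore independent of $R$. On the other hand, for $R\ge2/\kappa$ the point $(\sqrt{2R/\kappa},R)^T$ lies in $X$ and has norm at most $R+1/\kappa$. It is thus feasible, and $h^*\le-\sqrt{2R/\kappa}$. ∎
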